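\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\car}{{\mathds{1}}}
\newcommand{\supp}{\operatorname{supp}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\title{Deterministic mean field games on networks:\\
a short proof of the existence\\ of Lipschitz relaxed equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite horizon deterministic mean field games on a finite network,
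with a compactly supported initial distribution. In each edge, the running cost
is of class $C^1$ and convex in the velocity, with natural growth of order
$p>1$, and the terminal cost is bounded and continuous. The costs depend
continuously on the distribution of states. They may jump at a vertex, where
the costs of resting and of terminating do not exceed their limits along the
adjacent edges.

We give a short and self-contained proof of the theorem of Achdou, Marchi and
Tchou on the existence of relaxed equilibria, and of equilibria supported on
uniformly Lipschitz trajectories. Lower semi-continuity of the cost is read off
from an algebraic identity, the Lipschitz bound comes from a comparison with one
path of constant speed, and the equilibrium is provided by Ky Fan's inequality.
The argument also shows that the Lipschitz bound needs neither differentiability
of the terminal costs nor strict convexity of the running costs.
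\end{abstract}

\paragraph{MSC codes} 35Q89, 35R02, 49J45, 49N60, 49N80, 91A16.

\section{Introduction}\label{intro}

This paper concerns deterministic mean field games (MFGs) in which the agents
move on a finite network during a finite time interval. Each agent chooses her
velocity and pays a running cost and a terminal cost, both of which depend on
the distribution of the population. The costs attached to different edges are
unrelated, and every vertex has costs of its own. The main result of Achdou,
Marchi and Tchou in \cite{AMT} is that such a game has a relaxed equilibrium
and that, if the terminal costs are $C^1$ in each edge, it has one supported on
uniformly Lipschitz trajectories. This is \cite[Theorem 3.2]{AMT} for a junction,
and it is extended to general networks in \cite[Theorem 4.4]{AMT}. Our purpose
is to give a simpler proof of these statements.

MFGs were introduced by Lasry and Lions \cite{LL} through systems of PDEs. When
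the distribution of states may become singular, it is convenient to describe an
equilibrium instead as a probability measure on trajectories, concentrated on
the optimal ones. Existence is then usually derived from Kakutani's theorem, as
Cannarsa and Capuani \cite{CC} did for state constraints, and Mazanti and
Santambrogio \cite{MS} for minimal time problems. Achdou, Mannucci, Marchi and
Tchou \cite{AMMT} carried out this program on a junction, for separated costs
that are quadratic in the velocity. The general costs of \cite{AMT} raise two
further difficulties. The first is the lower semi-continuity of the cost, which
is obtained there by extending the running cost to the ambient space, taking a
convex envelope at the vertex and studying its measurability. The second is the
bound on optimal velocities, which relies on a transversality condition and on
a delicate construction of competitors.

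The underlying variational problem has also been studied for its own sake, by
Pozza and Siconolfi \cite{PS} in the autonomous case and by Pozza \cite{P} in
the non-autonomous one. Theorem 3.4 of \cite{P} gives lower semi-continuity for
general superlinear growth and possibly infinite networks, by a separate
analysis of the set of times spent at the vertices. The Lipschitz minimizers of
\cite{P} require no differentiability in the state, but they require a
Lipschitz condition in time. Such a condition is not available here, because
the costs are only continuous with respect to the distribution of states.

Our strategy has three parts.
\begin{enumerate}
\item Near a vertex, the running cost is \emph{equal} to a sum of scalar convex
Lagrangians and of non-negative multiples of indicator functions of open sets,
up to a function of time; see \eqref{eq:split}. Lower semi-continuity then
follows from Tonelli's classical argument and Fatou's lemma.
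\item As in \cite{AMMT,AMT}, we cut an optimal trajectory into its excursions
away from the vertices and use the Euler--Lagrange equation on each of them.
Only a short first or last excursion is troublesome. The idea of slowing down
the first one comes from \cite{AMMT} and \cite[Lemma 2.19]{AMT}. We implement it
with the familiar comparison with a shortest path run at constant speed, on a
time interval proportional to the length to be covered. This competitor leaves
the endpoints unchanged, so it handles the last excursion as well, and the
terminal cost plays no role.
\item Ky Fan's inequality \cite{Fan}, a classical route to Nash equilibria,
gives a measure that solves a variational inequality. Inequalities of this type
are known to characterize equilibria in potential games, see \cite{SS,LP,MPS}.
Here, an explicit modification of the measure near a single trajectory shows
that its whole support is optimal. No closed graph property, measurable
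selection or disintegration is needed, and the Lipschitz statement requires no
second fixed point.
\end{enumerate}
The outcome, Theorem \ref{thm:main}, holds under assumption
[$H_{MFG,1}$] of \cite{AMT} alone, with convexity in place of strict convexity.
Apart from textbook facts on Sobolev functions and on probability measures, the
only result that we quote is Ky Fan's inequality. We do not revisit the
Hamilton--Jacobi and continuity equations, which are also studied in \cite{AMT}.

The rest of Section \ref{intro} fixes the notation. Section \ref{sec:OC} deals
with the control problem of one agent, and Section \ref{sec:MFG} with the game.
General networks are treated from the start.

\subsection{Notation}\label{sec:notation}

\paragraph{Networks}
A \emph{network} $\cN\subset\R^D$ is a connected union of finitely many
\emph{edges} $J_1,\dots,J_N$. Each edge is a closed segment or a closed
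half-line, and two edges meet at most at a common endpoint. The endpoints are
the \emph{vertices}, and they form the finite set $\cV$. We write
$J_i^\circ=J_i\setminus\cV$ and fix a parametrization by arc length
$\pi_i:I_i\to J_i$, where $I_i=[0,l_i]$ or $I_i=[0,\infty)$. A \emph{junction}
is a network with only one vertex.

The geodesic distance $d(x,x')$ is the length of a shortest path from $x$ to
$x'$ in $\cN$. The intersection of $\cN$ with a sufficiently small ball centered
at $x\in\cN$ is star-shaped with respect to $x$. In particular, $d$ induces the
Euclidean topology on $\cN$.

\paragraph{Probability measures}
For a metric space $X$, $\cP(X)$ is the set of Borel probability measures on
$X$, with the topology of weak convergence. It is compact and metrizable if $X$
is compact. The set $\cP_1(\cN)$ consists of the probability measures on $\cN$
with finite first moment, and carries the Kantorovich--Rubinstein distance $d_1$.

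\section{Optimal control problems on $\cN$}\label{sec:OC}

In this section the running costs are given functions of time. In Section
\ref{sec:MFG} they will be generated by the distribution of the agents.

\subsection{Setting and assumptions}

\paragraph{Admissible trajectories}
Fix $T>0$ and $p>1$, and write $\|\cdot\|_q$ for the norm of $L^q(0,T)$. For
$C,V>0$, set
\begin{gather*}
\Gamma=\{y\in W^{1,p}(0,T;\R^D):\ y([0,T])\subset\cN\},\\
\Gamma_C=\{y\in\Gamma:\ \|y\|_\infty\le C,\ \|y'\|_p\le C\},\qquad
\Gamma^{\rm Lip}_{C,V}=\{y\in\Gamma_C:\ \|y'\|_\infty\le V\}.
\end{gather*}
These sets carry the topology of uniform convergence. By H\"older's inequality,
\begin{equation}\label{eq:holder}
d(y(\alpha),y(\beta))^p\le(\beta-\alpha)^{p-1}\int_\alpha^\beta|y'|^p\,ds
\qquad\text{for } y\in\Gamma,\ 0\le\alpha<\beta\le T.
\end{equation}
The Ascoli theorem and weak compactness in $L^p$ show that $\Gamma_C$ is
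compact. When $y(s)\in J_i^\circ$, we write $\bar y(s)=\pi_i^{-1}(y(s))$, so that
$|\bar y'|=|y'|$ a.e. on the set of such times. The derivative of a Sobolev
function vanishes a.e. on each level set \cite[Lemma 7.7]{GT}. Hence $y'=0$ a.e.
on $\{s:y(s)\in\cV\}$.

\paragraph{The costs}
Each edge has a running cost $\ell_i\in C(I_i\times\R\times[0,T])$, whose partial
derivatives $\partial_x\ell_i$ and $\partial_a\ell_i$ with respect to the first
two variables exist and are continuous. Each vertex $O$ has a running cost
$\ell_O\in C([0,T])$. Throughout Section \ref{sec:OC}, we assume the following.
\begin{description}
\item[{[A1]}] There is $C_0>0$ such that $\ell_i(x,a,s)\ge C_0(|a|^p-1)$, and
\[
-C_0\le\ell_O(s)\le\ell_i(\pi_i^{-1}(O),0,s)\qquad\text{whenever }O\in J_i.
\]
\item[{[A2]}] For each $r>0$, there is $M(r)$ such that, for $x\in I_i\cap[0,r]$,
\[
|\ell_i|+|\partial_x\ell_i|\le M(r)(1+|a|^p),\qquad
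|\partial_a\ell_i|\le M(r)(1+|a|^{p-1}).
\]
\item[{[A3]}] The functions $\ell_i$ are convex in $a$.
\end{description}
The \emph{action} of $y\in\Gamma$ is $\cA(y)=\int_0^TL(y,y',s)\,ds$, where
\[
L(y,y',s)=\begin{cases}
\ell_i(\bar y(s),\bar y'(s),s)&\text{if }y(s)\in J_i^\circ,\\
\ell_O(s)&\text{if }y(s)=O\in\cV.
\end{cases}
\]
If $y$ stays in a bounded set $B$, then
\begin{equation}\label{eq:growth}
C_0(|y'|^p-1)\le L(y,y',s)\le M_B(1+|y'|^p)\qquad\text{for a.e. }s,
\end{equation}
where $M_B$ depends only on $\cN$, $B$ and $M(\cdot)$.

\subsection{Lower semi-continuity of the action}

\begin{lemma}\label{lem:lsc}
For every $C>0$, the action $\cA$ is lower semi-continuous on $\Gamma_C$.
\end{lemma}

\begin{proof}
Let $y^n\to y$ in $\Gamma_C$. The stars
$S_O=\{O\}\cup\bigcup_{J_i\ni O}J_i^\circ$, $O\in\cV$, form an open cover of
$\cN$. We can therefore divide $[0,T]$ into finitely many closed intervals, on
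each of which $y$ stays in one star, and so does $y^n$ for large $n$. It is
enough to treat one such interval $I$, with its star $S_O$.

Orient the edges adjacent to $O$ so that $\pi_i(0)=O$, which preserves
[A1]--[A3]. For each of these edges and $s\in I$, set
\[
y_i(s)=|y(s)-O|\,\car_{y(s)\in J_i},
\]
and define $y^n_i$ in the same way. The edges leave $O$ in distinct directions,
so $x\mapsto|x-O|\car_{x\in J_i}$ is Lipschitz on $S_O$. Hence $y_i^n\to y_i$
uniformly, and weakly in $W^{1,p}(I)$. At each time at most one $y_i$ is positive,
and $y_i'=0$ a.e. on $\{y_i=0\}$. Consequently, a.e. in $I$,
\begin{equation}\label{eq:split}
\begin{split}
L(y,y',s)=\ell_O(s)&+\sum_{J_i\ni O}\bigl[\ell_i(y_i,y_i',s)-\ell_i(0,0,s)\bigr]\\
&+\sum_{J_i\ni O}\bigl[\ell_i(0,0,s)-\ell_O(s)\bigr]\car_{y_i>0},
\end{split}
\end{equation}
and the same identity holds for $y^n$.

The brackets in the second sum are non-negative by [A1], and
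$\car_{y_i>0}\le\liminf_n\car_{y_i^n>0}$. By Fatou's lemma, the integral of this
sum is lower semi-continuous along the sequence. For the first sum, [A3] gives
\[
\ell_i(y_i^n,(y_i^n)',s)\ge\ell_i(y_i^n,y_i',s)
+\partial_a\ell_i(y_i^n,y_i',s)\bigl((y_i^n)'-y_i'\bigr).
\]
By [A2] and dominated convergence, $\ell_i(y_i^n,y_i',s)$ tends to
$\ell_i(y_i,y_i',s)$ in $L^1(I)$, and $\partial_a\ell_i(y_i^n,y_i',s)$ converges
strongly in $L^{p/(p-1)}(I)$. Since $(y_i^n)'-y_i'\rightharpoonup0$ in $L^p(I)$,
the integral of the last term tends to zero. This completes the proof.
\end{proof}

\subsection{Lipschitz regularity of minimizers}

We call $y\in\Gamma$ a \emph{minimizer} if $\cA(y)\le\cA(z)$ for all $z\in\Gamma$
such that $z(0)=y(0)$ and $z(T)=y(T)$. A trajectory that is optimal for some
terminal cost is a minimizer in this sense. In this subsection, $c$ denotes
various constants that depend only on $\cN$, $p$, $T$, $C_0$, $M(\cdot)$ and $C$.

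The first step is a standard use of the Euler--Lagrange equation, see
\cite{BGH} and \cite[Lemma 2.15]{AMT}. It shows that, inside an edge, the mean
velocity controls the velocity.

\begin{lemma}\label{lem:EL}
Let $y\in\Gamma_C$ be a minimizer such that $y((\alpha,\beta))\subset J_i^\circ$,
and set $w=|y(\beta)-y(\alpha)|/(\beta-\alpha)$. Then $|y'|\le c(1+w)$ a.e. in
$(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Set $P(s)=\partial_a\ell_i(\bar y(s),\bar y'(s),s)$. For
$\varphi\in C_c^\infty(\alpha,\beta)$ and small $|\varepsilon|$, replacing
$\bar y$ with $\bar y+\varepsilon\varphi$ gives an admissible competitor.
Assumption [A2] allows us to differentiate its action at $\varepsilon=0$, and we
find $P'=\partial_x\ell_i(\bar y,\bar y',s)$ in the sense of distributions. By
[A2] again, $\|P'\|_{L^1(\alpha,\beta)}\le c$. Thus the essential oscillation of
$P$ is at most $c$.

Let $v$ be the mean value of $\bar y'$ on $(\alpha,\beta)$, so that $|v|=w$. The
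set $\{\bar y'\le v\}$ has positive measure, and on it [A3] and [A2] give
$P\le\partial_a\ell_i(\bar y,v,s)\le c(1+w^{p-1})$. Likewise,
$P\ge-c(1+w^{p-1})$ on a set of positive measure. Hence $|P|\le c(1+w^{p-1})$
a.e. Finally, [A1]--[A3] yield
\[
C_0|\bar y'|^p-c\le\ell_i(\bar y,\bar y',s)-\ell_i(\bar y,0,s)\le P\,\bar y'.
\]
Where $|\bar y'|\ge1$, this implies $C_0|\bar y'|^{p-1}\le|P|+c$, and the claim
follows.
\end{proof}

\begin{theorem}\label{thm:lip}
Under assumptions [A1]--[A3], every minimizer $y\in\Gamma_C$ satisfies
$\|y'\|_\infty\le V$, where $V$ depends only on $\cN$, $p$, $T$, $C_0$,
$M(\cdot)$ and $C$.
\end{theorem}

\begin{proof}
An \emph{excursion} is a connected component $(\alpha,\beta)$ of the open set
$\{s\in(0,T):y(s)\notin\cV\}$. During an excursion, $y$ stays in a single
$J_i^\circ$, and $y'=0$ a.e. outside the excursions. By Lemma \ref{lem:EL}, it
suffices to bound, for every excursion,
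\[
w=\frac{\delta}{\beta-\alpha},\qquad\text{where }\delta=|y(\beta)-y(\alpha)|.
\]
By \eqref{eq:holder},
\begin{equation}\label{eq:mean}
\delta\,w^{p-1}=(\beta-\alpha)\,w^p\le\int_\alpha^\beta|y'|^p\,ds\le C^p.
\end{equation}

\emph{Step 1: interior excursions and long excursions.}
If $0<\alpha<\beta<T$, then $y(\alpha)$ and $y(\beta)$ are vertices. Either
$w=0$, or $\delta$ is the length of one of the finitely many bounded edges, and
then \eqref{eq:mean} gives $w\le c$. If $\beta-\alpha\ge T/2$, then
\eqref{eq:mean} again gives $w\le c$. At most two excursions remain: one of the
form $(0,\beta)$ with $\beta<T/2$, and one of the form $(\alpha,T)$ with
$\alpha>T/2$. Outside these two, $|y'|\le V_1$ a.e., for a constant $V_1$ with
the same dependence as $c$.

\emph{Step 2: the two remaining excursions.}
Reversing time preserves [A1]--[A3], so we need only consider $(0,\beta)$ with
$\beta<T/2$. By Step 1, $|y'|\le V_1$ a.e. in $(\beta,T/2)$. Set
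\[
\kappa=\frac{T^{1/p}}{2C},\qquad h=\max\{\beta,\kappa\delta\}.
\]
Since $\delta\le T^{1-1/p}C$, we have $h\le T/2$. Therefore
\[
d(y(0),y(h))\le\delta+V_1(h-\beta)\le(\kappa^{-1}+V_1)\,h.
\]
Replace $y$ on $[0,h]$ with a shortest path from $y(0)$ to $y(h)$, run at
constant speed. This speed is at most $\kappa^{-1}+V_1$, so the new piece stays
in a fixed bounded set, and its action is at most $ch$ by \eqref{eq:growth}. The
minimality of $y$ and the lower bound in \eqref{eq:growth} then give
$\int_0^h|y'|^p\,ds\le ch$. Together with \eqref{eq:mean} and $\delta=\beta w$,
this yields
\[
\beta\,w^p\le ch\le c\,\beta\,(1+\kappa w).
\]
Since $p>1$, we conclude that $w\le c$.
\end{proof}

\begin{remark}
Let $g$ be a bounded lower semi-continuous terminal cost, and consider the
control problem starting from $x$ at a time $t<T$. Comparison with the constant
trajectory bounds minimizing sequences in $W^{1,p}$. Applied on $[t,T]$, Lemma
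\ref{lem:lsc} gives an optimal trajectory, and Theorem \ref{thm:lip} bounds the
speed of all optimal trajectories in terms of the data, $|x|$ and $T-t$. In
particular, \cite[Theorem 2.18]{AMT} holds without any differentiability of the
terminal costs.
\end{remark}

\section{Mean field games}\label{sec:MFG}

\subsection{Setting and notation}

The setting is that of \cite[Sections 3.1 and 4.2]{AMT}. The initial
distribution $m_0$ is a probability measure on $\cN$ with compact support.

\paragraph{Costs}
For each edge, we are given a continuous map $m\mapsto L_i[m]$ from $\cP_1(\cN)$
to $C^1(I_i\times\R)$, the latter space being endowed with $C^1$ convergence on
compact sets, and a bounded continuous map $m\mapsto G_i[m]$ from $\cP_1(\cN)$ to
$C_b(I_i)$. For each vertex $O$, we are given bounded continuous real functions
$L_{*O}$ and $G_{*O}$ on $\cP_1(\cN)$. We make the following assumption.
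\begin{description}
\item[{[H]}] There are $C_0>0$ and, for each $r>0$, a modulus of continuity
$\omega_r$ and a constant $\tilde c(r)$, such that for all
$m,\tilde m\in\cP_1(\cN)$, $x\in I_i\cap[0,r]$ and $a\in\R$:
\begin{enumerate}
\item $L_i[m](x,a)\ge C_0(|a|^p-1)$ and $L_{*O}[m]\ge-C_0$;
\item $|L_i[m](x,a)-L_i[\tilde m](x,a)|\le(1+|a|^p)\,\omega_r(d_1(m,\tilde m))$;
\item $|\partial_xL_i[m](x,a)|\le\tilde c(r)(1+|a|^p)$ and
$|\partial_aL_i[m](x,a)|\le\tilde c(r)(1+|a|^{p-1})$;
\item $L_i[m](x,\cdot)$ is convex.
\end{enumerate}
\end{description}
This is [$H_{MFG,1}$] in \cite{AMT}, except that strict convexity is not
required. The terminal cost is $G[m](x)=G_i[m](\pi_i^{-1}(x))$ for
$x\in J_i^\circ$, and the costs at a vertex $O$ are
\begin{align*}
L_O[m]&=\min\Bigl\{L_{*O}[m],\ \min_{J_i\ni O}L_i[m](\pi_i^{-1}(O),0)\Bigr\},\\
G[m](O)&=\min\Bigl\{G_{*O}[m],\ \min_{J_i\ni O}G_i[m](\pi_i^{-1}(O))\Bigr\}.
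\end{align*}
Thus $G[m]$ is lower semi-continuous on $\cN$, and bounded uniformly in $m$.

\paragraph{Relaxed equilibria}
Let $e_t(y)=y(t)$. For a compact set $X\subset\Gamma_C$, let $\cP_{m_0}(X)$ be
the set of $\mu\in\cP(X)$ such that $e_0\sharp\mu=m_0$. We identify measures with
their completions. With $\mu\in\cP_{m_0}(\Gamma_C)$ we associate the marginals
$m^\mu(s)=e_s\sharp\mu$ and the running costs
\begin{equation}\label{eq:frozen}
\ell_i(x,a,s)=L_i[m^\mu(s)](x,a),\qquad\ell_O(s)=L_O[m^\mu(s)].
\end{equation}
If $\cA^\mu$ is the corresponding action, the cost of $y\in\Gamma$ is
\[
J^\mu(y)=\cA^\mu(y)+G[m^\mu(T)](y(T)).
\]

\begin{definition}\label{def:eq}
A measure $\mu\in\cP_{m_0}(\Gamma_C)$ is a relaxed equilibrium if
$J^\mu(y)\le J^\mu(z)$ for every $y\in\supp\mu$ and every $z\in\Gamma$ such that
$z(0)=y(0)$.
\end{definition}

Every $y\in\supp\mu$ starts in $\supp m_0$, so this agrees with
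\cite[Definition 3.1]{AMT}.

\paragraph{The sets $X_R$ and $\cM_R$}
For $R>0$, set
\[
X_R=\{y\in\Gamma:\ y(0)\in\supp m_0,\ \|y'\|_p\le R\},\qquad\cM_R=\cP_{m_0}(X_R).
\]
The set $X_R$ is a closed subset of $\Gamma_{C(R)}$, where
$C(R)=R+T^{1-1/p}R+\max_{x\in\supp m_0}|x|$. Hence $\cM_R$ is a compact convex
subset of the dual of $C(X_R)$, endowed with the weak-$*$ topology. Let $\hat x$
denote the constant trajectory at $x$. Then $\cM_R$ contains the image of $m_0$
under $x\mapsto\hat x$, so it is not empty.

\subsection{Existence of a relaxed equilibrium}

We first collect the properties of $J^\mu$. Assumption [H] does not bound the
cost of resting uniformly in $m$, which explains the factor $1+R$ in (b).

\begin{lemma}\label{lem:cost}
Assume [H], and let $R>0$ and $\mu\in\cM_R$.
\begin{itemize}
\item[(a)] The costs \eqref{eq:frozen} satisfy [A1]--[A3], with the constant
$C_0$ of [H] and a function $M(\cdot)$ that depends on $R$ but not on $\mu$.
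\item[(b)] There is a constant $c_*$, independent of $R$ and $\mu$, with the
following property: if $y\in\Gamma$ starts at $x\in\supp m_0$ and
$J^\mu(y)\le J^\mu(\hat x)$, then $\|y'\|_p^p\le c_*(1+R)$.
\item[(c)] The function $J^\mu$ is bounded and lower semi-continuous on $X_R$.
If $\mu_n\to\mu$ in $\cM_R$, then $J^{\mu_n}\to J^\mu$ uniformly on $X_R$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:holder},
\begin{equation}\label{eq:mholder}
d_1(m^\mu(s),m^\mu(t))\le R\,|t-s|^{1-1/p}.
\end{equation}
Fix $r>0$ and choose $\varepsilon>0$ such that $\omega_r\le1$ on
$[0,\varepsilon]$. For $m\in\cP_1(\cN)$, the segment
$\{(1-\lambda)m_0+\lambda m:0\le\lambda\le1\}$ can be cut into at most
$1+d_1(m,m_0)/\varepsilon$ pieces of $d_1$-length at most $\varepsilon$. Applying
point 2 of [H] to each piece, we get
$L_i[m](x,0)\le L_i[m_0](x,0)+1+d_1(m,m_0)/\varepsilon$ for $x\in I_i\cap[0,r]$.
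Since $m^\mu(0)=m_0$, it follows from \eqref{eq:mholder} that
\begin{equation}\label{eq:rest}
L_i[m^\mu(s)](x,0)\le c_r(1+R)\qquad\text{for }x\in I_i\cap[0,r],\ s\in[0,T],
\end{equation}
with $c_r$ independent of $R$ and $\mu$.

(a) By \eqref{eq:mholder}, the costs \eqref{eq:frozen} have the required
continuity. Assumptions [A1] and [A3] are immediate, and [A2] follows from
\eqref{eq:rest} and points 1 and 3 of [H].

(b) Choose $r$ such that $\supp m_0\cap J_i\subset\pi_i(I_i\cap[0,r])$ for all
$i$. Then [A1] and \eqref{eq:rest} give
\[
C_0(\|y'\|_p^p-T)-\sup|G|\le J^\mu(y)\le J^\mu(\hat x)\le Tc_r(1+R)+\sup|G|.
\]

(c) The first assertion follows from \eqref{eq:growth}, Lemma \ref{lem:lsc} and
the properties of $G$. For the second, note that all the marginals belong to
$\cP(B)$, where $B=\{x\in\cN:|x|\le C(R)\}$ is compact. Hence
$d_1(m^{\mu_n}(t),m^\mu(t))\to0$ for each $t$, and the convergence is uniform in
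$t$ by \eqref{eq:mholder}. The maps $L_{*O}$, $G_{*O}$ and $G_i$ are uniformly
continuous on the compact set $\cP(B)$. Together with point 2 of [H], this gives
$\varepsilon_n\to0$ such that
$|J^{\mu_n}(y)-J^\mu(y)|\le\varepsilon_n(1+\|y'\|_p^p)$ for all $y\in X_R$.
\end{proof}

Since $p>1$, we can fix $R_*>0$ such that
\begin{equation}\label{eq:Rstar}
c_*(1+R)<R^p\qquad\text{for all }R\ge R_*.
\end{equation}
The next proposition passes from optimality on average to optimality of each
trajectory in the support. The competitor in its proof is a variant of the one
in \cite[Lemma 2.13]{AMT}.

\begin{proposition}\label{prp:VI}
Assume [H]. If $\mu\in\cM_{R_*}$ satisfies
\begin{equation}\label{eq:VI}
\int J^\mu\,d\mu\le\int J^\mu\,d\nu\qquad\text{for all }\nu\in\cM_{R_*},
\end{equation}
then $\mu$ is a relaxed equilibrium.
\end{proposition}

\begin{proof}
Suppose not. Then there are $y\in\supp\mu$, $z\in\Gamma$ and $\lambda\in\R$ such
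that $z(0)=y(0)=:x$ and $J^\mu(z)<\lambda<J^\mu(y)$. Replacing $z$ with $\hat x$
if the latter is cheaper, we may assume that $J^\mu(z)\le J^\mu(\hat x)$. Then
$\|z'\|_p<R_*$, by Lemma \ref{lem:cost}(b) and \eqref{eq:Rstar}.

Let $h\in(0,T/2)$ be so small that $\{\xi\in\cN:|\xi-x|<h\}$ is star-shaped with
respect to $x$. For $\xi\in\supp m_0$ with $|\xi-x|<h$, define $z_\xi\in\Gamma$ by
\[
z_\xi(s)=\begin{cases}
\xi+\frac sh(x-\xi)&\text{if }0\le s\le h,\\
z(2(s-h))&\text{if }h\le s\le2h,\\
z(s)&\text{if }2h\le s\le T.
\end{cases}
\]
The map $\xi\mapsto z_\xi$ is continuous, the trajectories $z_\xi$ stay in a
fixed bounded set, and
\[
\int_0^{2h}|z_\xi'|^p\,ds\le h+2^{p-1}\int_0^{2h}|z'|^p\,ds.
\]
The right-hand side tends to zero with $h$. By \eqref{eq:growth}, so do the
actions of $z_\xi$ and of $z$ on $[0,2h]$, uniformly in $\xi$. We can therefore
fix $h$ such that $z_\xi\in X_{R_*}$ and $J^\mu(z_\xi)<\lambda$ for all these
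$\xi$.

By Lemma \ref{lem:cost}(c), the set
\[
U=\{\eta\in X_{R_*}:\ |\eta(0)-x|<h,\ J^\mu(\eta)>\lambda\}
\]
is open in $X_{R_*}$. It contains $y$, so $\mu(U)>0$. Set $\Phi(\eta)=z_{\eta(0)}$
for $\eta\in U$, and $\Phi(\eta)=\eta$ otherwise. The map $\Phi$ is Borel and
preserves initial points, hence $\nu=\Phi\sharp\mu$ belongs to $\cM_{R_*}$. But
\[
\int J^\mu\,d\nu-\int J^\mu\,d\mu
=\int_U\bigl[J^\mu(z_{\eta(0)})-J^\mu(\eta)\bigr]\,\mu(d\eta)<0,
\]
which contradicts \eqref{eq:VI}.
\end{proof}

To solve \eqref{eq:VI}, we use the following classical result.

\begin{theorem}[Ky Fan \cite{Fan}]\label{thm:fan}
Let $K$ be a non-empty compact convex subset of a Hausdorff topological vector
space. Let $f:K\times K\to\R$ be lower semi-continuous in its first variable,
concave in its second variable, and such that $f(\mu,\mu)\le0$ for all $\mu\in K$.
Then there is $\mu\in K$ such that $f(\mu,\nu)\le0$ for all $\nu\in K$.
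\end{theorem}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $\cN$ be a network, let $m_0$ have compact support, and assume [H]. There
are constants $C_*$ and $V_*$ with the following properties.
\begin{itemize}
\item[(i)] For every $C\ge C_*$, there exists a relaxed equilibrium
$\mu\in\cP_{m_0}(\Gamma_C)$.
\item[(ii)] Every relaxed equilibrium is supported in $\Gamma^{\rm Lip}_{C_*,V_*}$.
In particular, for all $C\ge C_*$ and $V\ge V_*$, there exists a relaxed
equilibrium $\mu\in\cP_{m_0}(\Gamma^{\rm Lip}_{C,V})$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Set $C_*=C(R_*)$ and, for $\mu,\nu\in\cM_{R_*}$,
\[
f(\mu,\nu)=\int J^\mu\,d\mu-\int J^\mu\,d\nu.
\]
This function is affine in $\nu$ and vanishes when $\nu=\mu$. If $\mu_n\to\mu$,
then Lemma \ref{lem:cost}(c) and the portmanteau theorem give
\[
\liminf_nf(\mu_n,\nu)=\liminf_n\int J^\mu\,d\mu_n-\int J^\mu\,d\nu\ge f(\mu,\nu).
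\]
Theorem \ref{thm:fan} provides a solution $\mu\in\cM_{R_*}$ of \eqref{eq:VI},
which is a relaxed equilibrium by Proposition \ref{prp:VI}. For $C\ge C_*$, the
set $X_{R_*}$ is closed in $\Gamma_C$. Hence $\mu$ belongs to
$\cP_{m_0}(\Gamma_C)$, with the same support.

(ii) Let $\mu\in\cP_{m_0}(\Gamma_C)$ be a relaxed equilibrium, for some $C>0$, and
set $R=\sup_{y\in\supp\mu}\|y'\|_p\le C$. If $R>R_*$, then Lemma
\ref{lem:cost}(b), applied to $\mu\in\cM_R$ and to each $y\in\supp\mu$, gives
$R^p\le c_*(1+R)$, contrary to \eqref{eq:Rstar}. Therefore $\mu\in\cM_{R_*}$.
Each $y\in\supp\mu$ then belongs to $\Gamma_{C_*}$ and is a minimizer of
$\cA^\mu$. By Lemma \ref{lem:cost}(a) and Theorem \ref{thm:lip},
$\|y'\|_\infty\le V_*$ for a constant $V_*$ independent of $y$ and $\mu$. The last
assertion follows from (i).
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains both parts of \cite[Theorem 3.2]{AMT} and their
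extension to general networks. Assumption [$H_{MFG,2}$] of \cite{AMT}, namely
$G_i[m]\in C^1$, has not been used. Thus, under [H] alone, every relaxed
equilibrium satisfies $d_1(m^\mu(s),m^\mu(t))\le V_*|t-s|$.
\end{remark}

\end{document}
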